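\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TN}{\mathcal{T}_N}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bL}{{\bf L}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bD}{{\bf D}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bI}{{\bf I}}
\newcommand{\hU}{\hat{\bf U}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}

\title{Mesh-uniform and long-time error bounds for a tensor train method for nonlinear filtering with correlated noise}
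\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meng, Yau and Zhang recently proposed a tensor train (TT) Milstein method for the Duncan--Mortensen--Zakai (DMZ) equation with correlated noise. Their convergence theorems require a bounded observation function, the constants grow exponentially in time, and the temporal estimate holds on a fixed mesh. We remove these three restrictions for a variant of the method whose implicit factor has TT-rank one. The data are assumed smooth with polynomially growing derivatives, and the unobserved noise is assumed elliptic. Let $\eta=\delta^\gamma+(\Delta x)^{2p}+\varepsilon$, where $\delta$ is the time step, $\Delta x$ is the mesh size, $2p$ is the order of the stencil, and $\varepsilon$ is the TT tolerance. Here $\gamma=1$ if the iterated integrals of the observation are used or the noise operators of the truncated model commute, and $\gamma=1/2$ otherwise. On a box of size $R$, the expected $L^1$ error of the normalized density at time $t$, capped at one, is at most $C(1+t)R^\kappa\eta$ plus five times the exit probability of the signal. No relation between $\delta$ and $\Delta x$ is needed. For a dissipative drift, bounded uniformly elliptic diffusion coefficients with bounded derivatives, and a sub-Gaussian initial law, two alternately restarted copies of the scheme have error $\eta$ times a power of $\log(1/\eta)$, uniformly in time. This covers the cubic sensor with correlated noise. The constants depend on the dimension, and no bound on the TT-ranks of the solution is claimed.
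\end{abstract}

\section{Introduction}\label{sec:introduction}

In nonlinear filtering (NLF) one seeks the conditional law of a hidden diffusion $x_t$ given a noisy observation path $\{y_s:0\le s\le t\}$. Up to normalization, its density solves a linear stochastic partial differential equation, the Duncan--Mortensen--Zakai (DMZ) equation \cite{zakai,rozovsky}. A filter is usually run for a long time, and standard sensors, including linear and cubic ones, are unbounded. Both features are difficult for the usual error analysis. An $L^2$ energy estimate followed by Gr\"onwall's inequality gives a constant of the form $\exp(Ct\sup|h|^2)$, where $h$ is the observation function. For the cubic sensor on a box of size $R$ this is $\exp(CtR^6)$, which outweighs even a Gaussian truncation error $\exp(-cR^2)$.

For correlated noise, several convergence results are known on a fixed time interval. Splitting schemes are analyzed in \cite{florchinger,luo}, and Gy\"ongy and Krylov \cite{gk} obtain order one when the stochastic subproblem is solved exactly. The Euler-type scheme of \cite{gobet} has order $1/2$ in the correlated case. Gerencs\'er and Gy\"ongy \cite{gerencser} treat finite differences on truncated grids for bounded coefficients. Reisinger and Wang \cite{reisinger} prove order one in time and two in space for implicit Milstein schemes, with constant coefficients in two dimensions and under restrictions on the correlation. For independent noise and unbounded coefficients, Sun, Chen and Yau \cite{sun} prove that the Yau--Yau algorithm converges in expectation, by choosing first the radius and then the time step. Time-uniform approximation has been studied through filter stability: see \cite{budhiraja} for limit theorems, and \cite{crisan,delmoral} for discrete-time models.

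Tensor train (TT) compression \cite{oseledets} makes grid methods usable in more than a few dimensions. It was applied to NLF with independent noise in \cite{li}, and to correlated noise by Meng, Yau and Zhang \cite{myz}, whose work is the closest to ours. They prove a root mean square error of order $(\Delta x)^2+\varepsilon$ for the semi-discrete TT system \cite[Theorem 4.6]{myz}, and strong order one for a semi-implicit Milstein scheme with exact iterated integrals \cite[Theorem 5.7]{myz}. The constant in the second result depends on $\Delta x$, so the two do not combine into a joint rate. The analysis also assumes that $h$ and four derivatives of the solution are bounded. It does not cover the truncation of the domain or the rounding of the iterates, and its constants are exponential in time.

We prove a fully discrete estimate for a modified form of their method. Let $\eta=\delta^\gamma+(\Delta x)^{2p}+\varepsilon$, where $p\ge1$ is arbitrary. We have $\gamma=1$ if exact iterated integrals are used or the noise operators commute, and $\gamma=1/2$ otherwise. The error of the normalized density is measured by the expected $L^1$ distance, capped at one. Our contributions are the following.

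\begin{itemize}
\item For smooth elliptic models on the torus, the error at time $t$ is at most $K(1+t)\eta$, where $K$ is \emph{polynomial} in the bounds on the data (Theorem \ref{thm:torus}). Rounding at every step is included. There is no condition linking $\delta$ and $\Delta x$, and no restriction on the strength of the correlation. The mesh-uniform rate $\eta$ also holds in the mean square norm of \cite{myz}, there with an exponential constant.

\item For smooth elliptic models on $\R^d$ with polynomial growth, the error is at most $C(1+t)R^\kappa\eta$ plus five times the probability that the signal leaves a box of size $R$ (Theorem \ref{thm:whole}).

\item If moreover the signal is dissipative and sub-Gaussian in the sense of Assumption \ref{ass:diss}, a restarted version of the scheme has error at most $C\eta\log^{\kappa'}(1/\eta)$ \emph{for all times} (Theorem \ref{thm:uniform}). Order one in $\delta$ cannot be improved in this class (Section \ref{subsec:lower}).
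\end{itemize}

The starting point is that the exact DMZ flow contracts the mean $L^1$ norm under the reference measure. The numerical flow need not do so, since it does not preserve positivity. We therefore use two norms. A dissipation inequality for the scheme bounds the first moment of the $L^2$ error by that of the error in a negative Sobolev norm. The weak error is then propagated by the exact flow, and Gr\"onwall's inequality is used only on short windows.

Several ingredients are borrowed. Stabilization by a factored Laplacian is due to Douglas and Dupont \cite{douglas}. The interplay of a strong and a weak norm is modeled on Schatz's argument for indefinite elliptic problems \cite{schatz}. Local errors are split into mean and fluctuation as in Milstein's theorem \cite{milstein}, and the normalizing constant is cancelled against the likelihood as in \cite{sun}. Balancing a finite-horizon error against forgetting is a classical device; see \cite{budhiraja}. Our auxiliary forgetting lemma adapts the two-copy argument of \cite{kleptsyna,douc}.

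The results have a price. We need more derivatives of the coefficients than \cite{myz}, although nothing is assumed about the solution. We change the implicit part of the scheme and close the box periodically. Unlike \cite{myz}, we use a change of measure in the proofs. Finally, our constants and exponents depend on $d$, so the theorems concern accuracy and do not assert that the curse of dimensionality is overcome.

Section \ref{sec:preliminaries} fixes the notation and Section \ref{sec:method} describes the scheme. The error analysis is carried out on the torus in Section \ref{sec:torus} and on $\R^d$ in Section \ref{sec:whole}. Section \ref{sec:examples} contains examples, and the appendices contain the auxiliary results on the signal and the exact filter.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{DMZ equation}
We consider the model
\begin{align}\label{eq:model}
\begin{cases}
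dx_t=f(x_t)dt+G(x_t)dv_t+\rho(x_t)dw_t,\\
dy_t=h(x_t)dt+dw_t,\qquad y_0=0.
\end{cases}
\end{align}
Here $v,w$ are independent $d$-dimensional Brownian motions, and $x_0$ is independent of them with density $\pi_0$. We write $\PP,\E$ for the physical probability and expectation, $\mathcal Y_t$ for the observation filtration, and $\pi_t$ for the conditional density of $x_t$ given $\mathcal Y_t$. Put
\[
a=GG^\top+\rho\rho^\top,\qquad b_i=f_i-\tfrac12\sum_j\partial_ja_{ij},\qquad c_k=h_k-\sum_i\partial_i\rho_{ik}.
\]
The DMZ equation reads
\begin{align}\label{eq:dmz}
du=\cL_0u\,dt+\sum_{k=1}^d\cL_ku\,dy^k_t,\qquad u(0)=\pi_0,
\end{align}
where
\[
\cL_0\varphi=\tfrac12\sum_{i,j}\partial_i(a_{ij}\partial_j\varphi)-\sum_i\partial_i(b_i\varphi),\qquad
\cL_k\varphi=c_k\varphi-\sum_i\rho_{ik}\partial_i\varphi .
\]

We use \eqref{eq:dmz} only on the torus $\mathbb T^d=(\R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure, for smooth coefficients with $GG^\top>0$. The following facts are then classical \cite{rozovsky}. Let $\EQ$ be the expectation under the reference measure, for which $y$ is a Brownian motion. Equation \eqref{eq:dmz} is well posed in every Sobolev space, and its solution operator $S_{t,s}$ preserves nonnegativity. With $Z_t=\int u(t)$ we have
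\begin{align}\label{eq:bayes}
\pi_t=u(t)/Z_t,\qquad \E X=\EQ(Z_tX)\quad\text{for every $\mathcal Y_t$-measurable }X\ge0.
\end{align}
Numerical densities may change sign, so we compare densities in the metric
\[
\varrho(\varphi,\psi)=\min\{1,\|\varphi-\psi\|_{L^1}\}.
\]

\subsection{Tensor Train decomposition}
A TT representation of a tensor ${\bf V}\in\R^{N\times\cdots\times N}$ is a factorization ${\bf V}(i_1,\dots,i_d)=V_1(i_1)\cdots V_d(i_d)$ into matrices of size $r_{k-1}\times r_k$, with $r_0=r_d=1$. The $r_k$ are the TT-ranks. Operators are represented in the same way. A Kronecker product of $d$ matrices has TT-rank one, and applying it does not increase the ranks of a tensor. For a tolerance $\epsilon$, TT-rounding \cite{oseledets} returns a compressed tensor $\operatorname{round}_\epsilon({\bf V})$ with
\begin{align}\label{eq:round}
\|\operatorname{round}_\epsilon({\bf V})-{\bf V}\|_F\le\epsilon\|{\bf V}\|_F .
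\end{align}
Our results hold for any measurable map with this property.

\subsection{Stochastic integrals and notation}
\noindent\textbf{Time grid.} Let $t_n=n\delta$ with $0<\delta\le1$. We write $u_n=u(t_n)$, $S_n=S_{t_{n+1},t_n}$ and $\EQ_n=\EQ(\cdot\,|\,\mathcal Y_{t_n})$, and
\[
I^n_{(k)}=y^k_{t_{n+1}}-y^k_{t_n},\qquad I^n_{(k,l)}=\int_{t_n}^{t_{n+1}}(y^k_s-y^k_{t_n})\,dy^l_s .
\]

\medskip
\noindent\textbf{Sobolev norms.} On $\mathbb T^d$ let $\|\varphi\|_s^2=\sum_\xi\jp{\xi}^{2s}|\hat\varphi(\xi)|^2$, where $\jp{\xi}=(1+|\xi|^2)^{1/2}$. The inner product is $(\cdot,\cdot)_s$, and we omit its index when $s=0$. Fix an integer $p\ge1$ and set
\[
m=2p+2,\qquad \ell=m+d+2 .
\]
Then $\|\varphi\|_{-\ell}\le C\|\varphi\|_{L^1}$ and $\|\varphi\|_{L^1}\le\|\varphi\|_0$. Separating the frequencies with $\jp{\xi}^2\ge\Gamma$ from the others gives
\begin{align}\label{eq:interp}
\Gamma\|\varphi\|_s^2\le\|\varphi\|_{s+1}^2+\Gamma^{s+\ell+1}\|\varphi\|_{-\ell}^2\qquad(\Gamma\ge1,\ s\ge-\ell).
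\end{align}

\medskip
\noindent\textbf{Residuals.} Let $\beta\ge0$ be $\mathcal Y_{t_n}$-measurable. A $\mathcal Y_{t_{n+1}}$-measurable random function $r$ is called a \emph{residual of size $\beta$ in $H^s$} if
\[
\|\EQ_nr\|_s\le\delta\beta,\qquad (\EQ_n\|r\|_s^4)^{1/4}\le\delta^{1/2}\beta .
\]
Sizes add when residuals are added.

\section{TT-based discretization of the DMZ equation}\label{sec:method}

The scheme is defined for periodic models. All Sobolev indices below are integers bounded in terms of $d$ and $p$. We fix an integer $k_0=k_0(d,p)$ that is large enough for these finitely many indices.

\begin{assumption}\label{ass:torus}
The functions $f,h,G,\rho$ and the probability density $\pi_0$ are smooth on $\mathbb T^d$. For some $\Lambda\ge2$, their $C^{k_0}$ norms are at most $\Lambda$, and $GG^\top\ge\Lambda^{-1}I$.
\end{assumption}

Throughout, \emph{$K$ denotes a number of the form $\Lambda^\kappa$, where $\kappa$ depends only on $d$ and $p$} and may change from line to line. Since $\Lambda\ge2$, this absorbs all constants that depend only on $d$ and $p$. For models on $\R^d$ we use the next two assumptions. The second is needed only for the time-uniform result.

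\begin{assumption}\label{ass:poly}
The functions $f,h,G,\rho,\pi_0$ are smooth on $\R^d$, and they and each of their derivatives grow at most polynomially. For some $c,q>0$ we have $GG^\top(x)\ge c(1+|x|)^{-q}I$. The signal does not explode.
\end{assumption}

\begin{assumption}\label{ass:diss}
The functions $G,\rho$ are bounded together with each of their derivatives. For some $c,C,\alpha>0$ we have $GG^\top\ge cI$, $x\cdot f(x)\le C-c|x|^2$ and $\E e^{\alpha|x_0|^2}<\infty$.
\end{assumption}

\medskip
\noindent\textbf{Spatial discretization.} Let $N$ be odd and $\Delta x=2\pi/N$. We identify a tensor on the uniform grid of $\mathbb T^d$ with its interpolant in the space $\TN$ of real trigonometric polynomials with frequencies in $\mathcal Z_N=\{\xi\in\mathbb Z^d:|\xi|_\infty<N/2\}$. On $\TN$ the $L^2$ inner product equals the grid average, so $\|V\|_0=N^{-d/2}\|V\|_F$. Let $\Pi$ be the orthogonal projection onto $\TN$, and let $\bM_g$ be multiplication by $g$ at the grid points.

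Let $\bD_i$ be the central difference of order $2p$ in direction $i$. It is skew-symmetric with symbol $\mathrm i\,\varsigma(\xi_i\Delta x)/\Delta x$, where $\varsigma$ is a real odd trigonometric polynomial and $\varsigma(z)=z+O(z^{2p+1})$. Let $\bA_i$ be minus the three-point second difference, and $\bA=\sum_i\bA_i$. The symbol $4\sin^2(\xi_i\Delta x/2)/(\Delta x)^2$ of $\bA_i$ lies between $4\xi_i^2/\pi^2$ and $\xi_i^2$. Define
\begin{align}\label{eq:operators}
\bL_0&=\tfrac12\sum_{i,j}\bD_i\bM_{a_{ij}}\bD_j-\sum_i\bD_i\bM_{b_i}-\tfrac12(\Delta x)^{2p}\sum_i\bA_i^{p+1},\notag\\
\bL_k&=\bM_{c_k}-\sum_i\bM_{\rho_{ik}}\bD_i .
\end{align}
The last term of $\bL_0$ damps the grid oscillations that central differences do not see.

\medskip
\noindent\textbf{Time discretization.} Let $\theta=\Lambda^{\kappa_0}$, where $\kappa_0=\kappa_0(d,p)$ is fixed in Lemma \ref{lem:stability}. Set
\[
\bP=\bI+\theta\delta\bA,\qquad \bB=\prod_{i=1}^d(\bI+\theta\delta\bA_i)^{-1/2}.
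\]
One time step is given by the operator
\begin{align}\label{eq:step}
\Phi_n=\bB\Big(\bP+\delta\bL_0+\sum_kI^n_{(k)}\bL_k+\sum_{k,l}\hat I^n_{(k,l)}\bL_l\bL_k\Big)\bB .
\end{align}
As in \cite{myz}, we allow two choices of the double integrals:
\[
\text{(E)}\quad\hat I^n_{(k,l)}=I^n_{(k,l)},\qquad\qquad
\text{(S)}\quad\hat I^n_{(k,l)}=\tfrac12\big(I^n_{(k)}I^n_{(l)}-\delta\,1_{k=l}\big).
\]
Choice (S) uses only sampled observations. We put $\gamma=1$ for (E), and also for (S) if $\cL_1,\dots,\cL_d$ commute. In the remaining case we put $\gamma=1/2$.

\medskip
\noindent\textbf{TT approximation.} Let $0\le\varepsilon\le1$. Let $\widetilde\bL_j$, $0\le j\le d$, be deterministic TT operators with $\|\widetilde\bL_j-\bL_j\|\le\varepsilon$ in the spectral norm; a Frobenius bound suffices. Let $\widetilde\Phi_n$ be \eqref{eq:step} with $\widetilde\bL_j$ in place of $\bL_j$. The method is stated in Algorithm \ref{alg:main}, and its accuracy parameter is
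\[
\eta=\delta^\gamma+(\Delta x)^{2p}+\varepsilon .
\]

\begin{algorithm}[ht]
\caption{TT Milstein scheme with a rank-one implicit factor}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Offline stage.} Form $\bB$, $\bP$ and $\widetilde\bL_0,\dots,\widetilde\bL_d$.
\State Let $\hU_0$ approximate the grid values of $\pi_0$ with relative Frobenius error at most $\varepsilon$.
\State \textbf{Online stage.}
\For{$n=0,1,2,\dots$}
\State Output $\hat\pi_n=\hU_n/\int\hU_n$, with $\hat\pi_n=0$ if the integral vanishes.
\State $\hU_{n+1}=\operatorname{round}_{\varepsilon\delta}(\widetilde\Phi_n\hU_n)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The operator $\bB$ is a Kronecker product of $N\times N$ matrices. It has TT-rank one for all $d$, $N$ and $\delta$, so no inversion in TT format is needed. Some change of the implicit part is also necessary for mesh-uniform stability. Take $d=1$, $f=h=0$ and constant $G,\rho$ in the scheme of \cite{myz}. For Fourier modes with $\xi\Delta x\to0$ and $\delta\xi^2\to\infty$, the mean square amplification factor tends to $2\rho^4/(G^2+\rho^2)^2$, which exceeds one for strong correlation. This is the known restriction discussed in \cite{reisinger}.
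\end{remark}

\section{Fully discrete error analysis on the torus}\label{sec:torus}

Assumption \ref{ass:torus} is in force in this section. We first study the exact flow, then one step of the scheme, and finally the global error. In the lemmas we assume $\Delta x\le1$ and $\delta\le1/K$ for a sufficiently large $K$. In particular $\theta\delta\le1$.

\subsection{Estimates for the exact flow}

\begin{lemma}\label{lem:flow}
For all $t\ge0$,
\begin{align}
(\EQ\|S_{t,0}\varphi\|_s^4)^{1/4}&\le e^{Kt}\|\varphi\|_s,\label{eq:F1}\\
\EQ\|S_{\delta,0}\varphi\|_m^2&\le(1-\delta)\|\varphi\|_m^2+K\delta\|\varphi\|_{-\ell}^2,\label{eq:F2}\\
\EQ\|S_{t,0}\varphi\|_{-\ell}&\le K\|\varphi\|_{-\ell}.\label{eq:F3}
\end{align}
\end{lemma}
\begin{pf}
We claim that
\begin{align}\label{eq:garding}
2(\varphi,\cL_0\varphi)_s+\sum_k\|\cL_k\varphi\|_s^2\le-\frac1{2\Lambda}\|\varphi\|_{s+1}^2+K\|\varphi\|_s^2,\qquad
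|(\varphi,\cL_k\varphi)_s|\le K\|\varphi\|_s^2 .
\end{align}
For $s=0$, integration by parts gives the second inequality and bounds the first left-hand side by $-\int|G^\top\nabla\varphi|^2+K\|\varphi\|_0\|\varphi\|_1$. Young's inequality then applies. For general $s$, conjugate by $(1-\Delta)^{s/2}$. Expand the coefficients in Fourier series and use $|\jp{\xi+\zeta}^s-\jp{\xi}^s|\le C\jp{\zeta}^{|s-1|+1}\jp{\xi}^{s-1}$. This shows that conjugation changes $\cL_0$ by an operator $H^1\to H^0$, and $\cL_k$ by an operator $H^0\to H^0$, each of norm at most $K$. The additional terms are of the form already treated, which proves \eqref{eq:garding}.

It\^o's formula for $\|S_{t,0}\varphi\|_s^4$ and Gr\"onwall's inequality give \eqref{eq:F1}. By \eqref{eq:interp}, the first right-hand side in \eqref{eq:garding} with $s=m$ is at most $-2\|\varphi\|_m^2+K\|\varphi\|_{-\ell}^2$. Together with \eqref{eq:F1} for $s=-\ell$ and $e^{-2\delta}\le1-\delta$, this gives \eqref{eq:F2}.

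For \eqref{eq:F3}, let $\tau=1/K$, with $K$ as in \eqref{eq:F1}. It\^o's formula and \eqref{eq:garding} yield $\int_0^\tau\EQ\|S_{t,0}\varphi\|_{s+1}^2dt\le K\|\varphi\|_s^2$. Choose a time at which the integrand is at most its average, and apply \eqref{eq:F1} from that time on. We obtain $\EQ\|S_{\tau,0}\varphi\|_{s+1}^2\le K\|\varphi\|_s^2$. After $\ell$ repetitions,
\[
\EQ\|S_{\ell\tau,0}\varphi\|_{L^1}\le\EQ\|S_{\ell\tau,0}\varphi\|_0\le K\|\varphi\|_{-\ell}.
\]
By positivity, $|S_{t,t'}\psi|\le S_{t,t'}|\psi|$, and the total mass of a solution is a martingale. Hence $\EQ\|S_{t,t'}\psi\|_{L^1}\le\|\psi\|_{L^1}$. This proves \eqref{eq:F3} for $t\ge\ell\tau$. For $t\le\ell\tau$ use \eqref{eq:F1}.
\end{pf}

Since $y$ has independent increments under the reference measure, these estimates also hold conditionally for adapted initial values at later times. The key point is that the constant in \eqref{eq:F3} does not depend on $t$.

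\subsection{Spatial discretization estimates}

We need consistency in negative as well as positive norms. Let $o_0=2$ and $o_k=1$ for $k\ge1$.

\begin{lemma}\label{lem:space}
For $V\in\TN$ and $0\le j\le d$,
\begin{align}\label{eq:consistency}
\|\bL_jV\|_s\le K\|V\|_{s+o_j},\qquad \|(\bL_j-\cL_j)V\|_s\le K(\Delta x)^{2p}\|V\|_{s+o_j+2p}.
\end{align}
There is $\lambda\in[1/K,1]$ such that
\begin{align}\label{eq:coercive}
2(V,\bL_0V)+\sum_k\|\bL_kV\|_0^2\le-4\lambda\|V\|_1^2+K\|V\|_0^2 .
\end{align}
Moreover $\|\hU_0-\pi_0\|_0\le K\eta$.
\end{lemma}
\begin{pf}
Let $g$ be one of the coefficients or $\pi_0$. We first show that, for indices $s,s'$ of either sign,
\begin{align}\label{eq:alias}
\|\bM_gV-gV\|_s\le K(\Delta x)^{s'-s}\|V\|_{s'} .
\end{align}
Write $e_\zeta=e^{\mathrm i\zeta\cdot x}$. For $\xi\in\mathcal Z_N$ we have $\bM_{e_\zeta}e_\xi=e_{\xi'}$, where $\xi'\in\mathcal Z_N$ and $\xi'\equiv\xi+\zeta$ modulo $N$. If $\xi'\ne\xi+\zeta$, then neither $\xi+\zeta$ nor $\xi'-\zeta$ lies in $\mathcal Z_N$. In that case each of $\jp{\xi}$, $\jp{\xi+\zeta}$, $\jp{\xi'}$ lies between $N/(C\jp{\zeta})$ and $CN\jp{\zeta}$. The maps $\xi\mapsto\xi'$ and $\xi\mapsto\xi+\zeta$ are injective, so
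\[
\|\bM_{e_\zeta}V-e_\zeta V\|_s\le C\jp{\zeta}^{|s|+|s'|}N^{s-s'}\|V\|_{s'} .
\]
Multiplying by $|\hat g(\zeta)|$ and summing proves \eqref{eq:alias}. The case $g=\pi_0$, $V=1$ gives the bound on the initial error.

By \eqref{eq:alias} with $s'=s$, the operator $\bM_g$ has norm at most $K$ in each $H^s$. With $s'=s+2p$, it is consistent of order $2p$. The symbols of $\bD_i$ and $\bD_i-\partial_i$ are bounded by $C|\xi|$ and $C(\Delta x)^{2p}|\xi|^{2p+1}$. The symbol of $(\Delta x)^{2p}\bA_i^{p+1}$ is bounded both by $C|\xi|^2$ and by $(\Delta x)^{2p}|\xi|^{2p+2}$. Replacing the factors in \eqref{eq:operators} by their continuous counterparts one at a time, from the left, gives \eqref{eq:consistency}.

In \eqref{eq:coercive}, summation by parts shows that the terms containing $\rho\rho^\top$ cancel at each grid point. The left-hand side is therefore at most
\[
-\Lambda^{-1}\sum_i\|\bD_iV\|_0^2-(\Delta x)^{2p}\sum_i(\bA_i^{p+1}V,V)+K\|V\|_0\|V\|_1 .
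\]
Since $\varsigma(z)^2+(2\sin(z/2))^{2p+2}\ge c_pz^2$ on $[-\pi,\pi]$ for some $c_p>0$, the first two terms are at most $-c_p\Lambda^{-1}(\|V\|_1^2-\|V\|_0^2)$. Young's inequality completes the proof.
\end{pf}

\subsection{Stability and local error estimates}

Comparing symbols and using $\theta\delta\le1$, we have for $V\in\TN$
\begin{align}\label{eq:symbols}
\bB^2\le\bP^{-1}\le\bI,\qquad(\bP V,V)\le\|V\|_1^2,\qquad(\bP^{-1}V,V)\le\frac3{\theta\delta}\|V\|_{-1}^2 .
\end{align}
In the same way,
\begin{equation}\label{eq:symbols2}
\begin{gathered}
\|\bB V\|_{s+1}\le2\delta^{-1/2}\|V\|_s,\qquad\|(\bI-\bB)V\|_s\le\theta\delta\|V\|_{s+2},\\
\|(\bI-\bB\bP\bB)V\|_s\le(\theta\delta)^2\|V\|_{s+4}.
\end{gathered}
\end{equation}
For the last bound, note that if $z_i\ge0$ and $z=\sum_iz_i$, then $0\le1-(1+z)/\prod_i(1+z_i)\le1-(1+z)e^{-z}\le z^2$.

The next lemma shows that one step is contractive up to a term in the weak norm.

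\begin{lemma}\label{lem:stability}
There is $\kappa_0=\kappa_0(d,p)$ such that the following holds for $\theta=\Lambda^{\kappa_0}$. Let $V\in\TN$ be $\mathcal Y_{t_n}$-measurable, and put $\bar\Phi=\EQ\Phi_n$. Then
\begin{align}\label{eq:fluct}
\|\bar\Phi V\|_0\le K\|V\|_0,\qquad(\EQ_n\|(\Phi_n-\bar\Phi)V\|_0^4)^{1/4}\le K\delta^{1/2}\|\bB V\|_1 .
\end{align}
If $r$ is a residual of size $\beta$ in $H^0$, then
\begin{align}\label{eq:dissipation}
\EQ_n\|\Phi_nV+r\|_0^2\le\Big(1-\frac{\lambda\delta}2\Big)\|V\|_0^2-\frac{\lambda\delta}2\|\bB V\|_1^2+K\delta\big(\|V\|_{-\ell}^2+\beta^2\big).
\end{align}
\end{lemma}
\begin{pf}
Let $W=\bB V$ and $F=F_0+F_1+F_2$, where
\[
F_0=\delta\bL_0W,\qquad F_1=\sum_kI^n_{(k)}\bL_kW,\qquad F_2=\sum_{k,l}\hat I^n_{(k,l)}\bL_l\bL_kW .
\]
Then $\Phi_nV=\bB(\bP W+F)$, and $\bB^2\le\bP^{-1}$ gives
\[
\|\Phi_nV\|_0^2\le(\bP W,W)+2(W,F)+(\bP^{-1}F,F).
\]
For both (E) and (S), the terms $F_1$ and $F_2$ have conditional mean zero. When the increments of $y$ after $t_n$ change sign, $F_1$ is odd and $F_2$ is even. Hence all cross terms in $\EQ_n(\bP^{-1}F,F)$ vanish. We have $\EQ_n(\bP^{-1}F_1,F_1)\le\delta\sum_k\|\bL_kW\|_0^2$. By \eqref{eq:symbols} and \eqref{eq:consistency} with $s=-1$ and $s=0$, the terms $F_0$ and $F_2$ contribute at most $K_0\theta^{-1}\delta\|W\|_1^2$, where $K_0$ does not depend on $\theta$. Choose $\kappa_0$ so that $\theta\ge K_0/\lambda$. Then \eqref{eq:coercive} yields
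\[
\EQ_n\|\Phi_nV\|_0^2\le(\bP W,W)-3\lambda\delta\|W\|_1^2+K\delta\|W\|_0^2 .
\]
By \eqref{eq:interp}, the last term is at most $\lambda\delta\|W\|_1^2+K\delta\|V\|_{-\ell}^2$. By \eqref{eq:symbols},
\[
(\bP W,W)-\lambda\delta\|W\|_1^2\le(1-\lambda\delta)(\bP W,W)\le(1-\lambda\delta)\|V\|_0^2 .
\]
Therefore
\begin{align}\label{eq:diss0}
\EQ_n\|\Phi_nV\|_0^2\le(1-\lambda\delta)\|V\|_0^2-\lambda\delta\|\bB V\|_1^2+K\delta\|V\|_{-\ell}^2 .
\end{align}
The first bound in \eqref{eq:fluct} follows by Jensen's inequality. The second follows from $\|(\Phi_n-\bar\Phi)V\|_0\le\|F_1\|_0+2\delta^{-1/2}\|F_2\|_{-1}$. Finally,
\[
\EQ_n(\Phi_nV,r)=(\bar\Phi V,\EQ_nr)+\EQ_n((\Phi_n-\bar\Phi)V,r)\le K\delta\beta\big(\|V\|_0+\|\bB V\|_1\big),
\]
and $\EQ_n\|r\|_0^2\le\delta\beta^2$. Now \eqref{eq:dissipation} follows from \eqref{eq:diss0} and Young's inequality.
\end{pf}

\begin{lemma}\label{lem:local}
Let $\varphi\in H^{s+2}$ and $V\in\TN$ be $\mathcal Y_{t_n}$-measurable. Then:
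\begin{itemize}
\item[(a)] $(S_n-I)\varphi$ is a residual of size $K\|\varphi\|_{s+2}$ in $H^s$;
\item[(b)] $(\Phi_n-S_n)V$ is a residual of size $K\eta\|V\|_{s+m}$ in $H^s$;
\item[(c)] $\zeta_n:=\hU_{n+1}-\Phi_n\hU_n$ is a residual of size $K\varepsilon\|\hU_n\|_0$ in $H^0$.
\end{itemize}
\end{lemma}
\begin{pf}
(a) This follows from \eqref{eq:dmz}, \eqref{eq:F1} and the Burkholder--Davis--Gundy (BDG) inequality.

(b) Substituting \eqref{eq:dmz} into itself gives the It\^o--Taylor expansion
\[
S_nV=V+\delta\cL_0V+\sum_kI^n_{(k)}\cL_kV+\sum_{k,l}I^n_{(k,l)}\cL_l\cL_kV+\mathcal R .
\]
The remainder $\mathcal R$ consists of iterated integrals with multi-indices $(0,0)$, $(0,k)$, $(k,0)$, $(j,k,l)$ and $(0,k,l)$, where $0$ stands for $dt$ and $j,k,l\ge1$. Their integrands are differential operators of order at most four applied to $S_{t,t_n}V$. By \eqref{eq:F1} and BDG, the first has conditional $L^4$ norm at most $K\delta^2\|V\|_{s+4}$ in $H^s$. The others have mean zero and norm at most $K\delta^{3/2}\|V\|_{s+4}$. So $\mathcal R$ is a residual of size $K\delta\|V\|_{s+4}$.

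We pass from the expansion to $\Phi_nV$ in three steps. First replace $I^n_{(k,l)}$ by $\hat I^n_{(k,l)}$. For (S), the difference has mean zero, has $L^4$ norm $O(\delta)$, and is antisymmetric in $(k,l)$. The resulting residual has size $K\delta^{1/2}\|V\|_{s+2}$, and it vanishes if the $\cL_k$ commute. Next replace $\cL_j$ by $\bL_j$. By \eqref{eq:consistency}, this gives a residual of size $K(\Delta x)^{2p}\|V\|_{s+2p+2}$. Finally replace the leading $V$ by $\bB\bP\bB V$ and insert the two factors $\bB$ in the other terms. By \eqref{eq:symbols2} and \eqref{eq:consistency}, this gives a residual of size $K\delta\|V\|_{s+4}$. Since $m=2p+2\ge4$, the claim follows.

(c) With ${\bf E}_j=\widetilde\bL_j-\bL_j$,
\[
\widetilde\Phi_n-\Phi_n=\bB\Big(\delta{\bf E}_0+\sum_kI^n_{(k)}{\bf E}_k+\sum_{k,l}\hat I^n_{(k,l)}\big({\bf E}_l\bL_k+\bL_l{\bf E}_k+{\bf E}_l{\bf E}_k\big)\Big)\bB .
\]
Its mean is $\delta\bB{\bf E}_0\bB$. By \eqref{eq:symbols2} and \eqref{eq:consistency}, the operators $\bL_k\bB$ and $\bB\bL_l$ have norm at most $K\delta^{-1/2}$ in $H^0$. Hence $(\widetilde\Phi_n-\Phi_n)\hU_n$ is a residual of size $K\varepsilon\|\hU_n\|_0$. Together with \eqref{eq:fluct} and \eqref{eq:symbols2}, this gives $(\EQ_n\|\widetilde\Phi_n\hU_n\|_0^4)^{1/4}\le K\|\hU_n\|_0$. By \eqref{eq:round}, the rounding error thus has conditional $L^4$ norm at most $K\varepsilon\delta\|\hU_n\|_0$.
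\end{pf}

\subsection{Global error estimate}

Second moments of $u$ may grow exponentially, while first moments do not. The following observation converts one-step bounds on the former into global bounds on the latter.

\begin{lemma}\label{lem:sqrt}
Let $X_n,Y_n$ be adapted with $0\le Y_n\le2X_n$. Suppose that $\EQ_nX_{n+1}^2\le(1-c\delta)X_n^2+C\delta Y_n^2$, where $0<c\delta\le1$. Then $\EQ X_n\le\EQ X_0+(2C/c)\max_{j\le n}\EQ Y_j$.
\end{lemma}
\begin{pf}
Jensen's inequality, $\sqrt{1+z}\le1+z/2$ and $Y_n^2\le2X_nY_n$ give $\EQ_nX_{n+1}\le(1-c\delta/2)X_n+C\delta Y_n$. Take expectations and iterate.
\end{pf}

\begin{theorem}\label{thm:torus}
Under Assumption \ref{ass:torus}, there is $K=\Lambda^{\kappa(d,p)}$ such that Algorithm \ref{alg:main} satisfies, for all $\delta,\Delta x,\varepsilon$ and all $n\ge0$,
\begin{align}\label{eq:main1}
\E\,\varrho(\pi_{t_n},\hat\pi_n)\le K(1+t_n)\big(\delta^\gamma+(\Delta x)^{2p}+\varepsilon\big).
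\end{align}
For the unnormalized density,
\begin{align}
\EQ\|\hU_n-u(t_n)\|_0&\le K(1+t_n)\eta&&\text{if }K(1+t_n)\eta\le1,\label{eq:main2}\\
\E\|\hU_n-u(t_n)\|_0^2&\le Ke^{Kt_n}\eta^2&&\text{if }K\eta\le1.\label{eq:main3}
\end{align}
\end{theorem}
\begin{pf}
Since $\varrho\le1$, we may assume $K\eta\le1$ for a large $K$, so that the lemmas apply. Put
\[
z_n=\hU_n-u_n,\qquad e_n=\Pi z_n=\hU_n-\Pi u_n,\qquad \omega_n=\max_{j\le n}\EQ\|z_j\|_{-\ell}<\infty .
\]

\noindent(I) \emph{The strong error is controlled by the weak error.} We have $e_{n+1}=\Phi_ne_n+r_n$, where
\[
r_n=\zeta_n+\Pi(\Phi_n-S_n)\Pi u_n-\Pi(S_n-I)(I-\Pi)u_n .
\]
Note that $\|(I-\Pi)u_n\|_2\le C(\Delta x)^{2p}\|u_n\|_m$. By Lemma \ref{lem:local}, $r_n$ is therefore a residual of size $K\eta(\|e_n\|_0+\|u_n\|_m)$ in $H^0$. As $\eta$ is small, \eqref{eq:dissipation} gives
\begin{align}\label{eq:estep}
\EQ_n\|e_{n+1}\|_0^2\le\Big(1-\frac{\lambda\delta}4\Big)\|e_n\|_0^2-\frac{\lambda\delta}2\|\bB e_n\|_1^2+K_1\delta\big(\|e_n\|_{-\ell}^2+\eta^2\|u_n\|_m^2\big),
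\end{align}
with $K_1\ge1$ of the same form as $K$. Define
\[
X_n^2=\|e_n\|_0^2+2K_1\eta^2\|u_n\|_m^2,\qquad Y_n=\|e_n\|_{-\ell}+\eta\|u_n\|_{-\ell}\le2X_n .
\]
Adding $2K_1\eta^2$ times \eqref{eq:F2} to \eqref{eq:estep} yields $\EQ_nX_{n+1}^2\le(1-\lambda\delta/4)X_n^2+K\delta Y_n^2$. We have $X_0\le K\eta$, and $\EQ\|u_n\|_{-\ell}\le K$ by \eqref{eq:F3}. Lemma \ref{lem:sqrt} thus gives $\EQ X_n\le K(\eta+\omega_n)$. The same lemma applied to \eqref{eq:F2} alone gives $\EQ\|u_n\|_m\le K$. Since $\|z_n\|_0\le CX_n$, we conclude that
\begin{align}\label{eq:strongweak}
\EQ\|z_n\|_0\le K(\eta+\omega_n),\qquad\EQ\|\hU_n\|_0\le K(1+\omega_n).
\end{align}

\noindent(II) \emph{The weak error.} We now propagate the error by the exact flow:
\[
z_{j+1}=S_jz_j+r'_j,\qquad r'_j=(\Phi_j-S_j)\hU_j+\zeta_j .
\]
By Lemma \ref{lem:local} with $s=-m$, $r'_j$ is a residual of size $\beta_j=K\eta\|\hU_j\|_0$ in $H^{-m}$. No derivative of $\hU_j$ is needed here. Let $\varphi$ be $\mathcal Y_{t_j}$-measurable. Lemma \ref{lem:local}(a) and $\ell-2\ge m$ give
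\begin{align*}
\EQ_j(S_j\varphi,r'_j)_{-\ell}&\le\|\varphi\|_{-\ell}\|\EQ_jr'_j\|_{-\ell}+\EQ_j\big(\|(S_j-I)\varphi\|_{-\ell-2}\|r'_j\|_{-\ell+2}\big)
\le K\delta\beta_j\|\varphi\|_{-\ell}.
\end{align*}
Combine this with \eqref{eq:F1}. Also apply \eqref{eq:dissipation} to $\hU_{j+1}=\Phi_j\hU_j+\zeta_j$. For some $K_2$ we obtain
\begin{equation}\label{eq:window}
\begin{aligned}
\EQ_j\|S_j\varphi+r'_j\|_{-\ell}^2&\le(1+K_2\delta)\|\varphi\|_{-\ell}^2+K_2\delta\eta^2\|\hU_j\|_0^2,\\
\EQ_j\|\hU_{j+1}\|_0^2&\le(1+K_2\delta)\|\hU_j\|_0^2 .
\end{aligned}
\end{equation}

Let $J=\lfloor1/(K_2\delta)\rfloor\ge1$. For $i\in\{0,J,2J,\dots\}$, let $z^{(i)}$ collect the residuals of the window that starts at step $i$:
\[
z^{(i)}_i=0,\qquad z^{(i)}_{j+1}=S_jz^{(i)}_j+1_{\{j<i+J\}}r'_j\quad(j\ge i).
\]
By linearity, $z_n=S_{t_n,0}z_0+\sum_{i<n}z^{(i)}_n$, and the sum has at most $1+2K_2t_n$ terms. Since $K_2J\delta\le1$, iteration of \eqref{eq:window} gives $\EQ_i\|z^{(i)}_j\|_{-\ell}^2\le e^2\eta^2\|\hU_i\|_0^2$ for $i\le j\le i+J$. We take the square root conditionally on $\mathcal Y_{t_i}$, and use \eqref{eq:F3} after the end of the window. This gives
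\[
\EQ\|z^{(i)}_j\|_{-\ell}\le K\eta\,\EQ\|\hU_i\|_0\qquad\text{for all }j\ge i .
\]
Also $\EQ\|S_{t_n,0}z_0\|_{-\ell}\le K\eta$. Summing over the windows and using \eqref{eq:strongweak}, we find
\[
\omega_n\le K_3(1+t_n)\eta\,(1+\omega_n).
\]
If $K_3(1+t_n)\eta\le1/2$, then $\omega_n\le2K_3(1+t_n)\eta$, and \eqref{eq:strongweak} proves \eqref{eq:main2}.

\medskip
\noindent(III) \emph{Normalization.} If $\|z_n\|_{L^1}\le Z_{t_n}/2$, then $\int\hU_n\ge Z_{t_n}/2$ and
\[
\|\hat\pi_n-\pi_{t_n}\|_{L^1}\le\frac{2\|z_n\|_{L^1}}{\int\hU_n}\le\frac{4\|z_n\|_{L^1}}{Z_{t_n}} .
\]
Otherwise the last quantity exceeds one. In both cases it bounds $\varrho(\pi_{t_n},\hat\pi_n)$. By \eqref{eq:bayes}, $\E\varrho(\pi_{t_n},\hat\pi_n)\le4\EQ\|z_n\|_0$. After enlarging $K$, this proves \eqref{eq:main1} when $K(1+t_n)\eta\le1$. In the other case \eqref{eq:main1} is trivial.

\medskip
\noindent(IV) \emph{Mean square error under $\PP$.} Let $\chi=Z_{t_{n+1}}/Z_{t_n}-1$. Since $dZ=\sum_k(h_k,u)\,dy^k$ and $|(h_k,u)|\le\Lambda Z$, we have $\EQ_n\chi=0$ and $\EQ_n\chi^2\le K\delta$. Write $e_{n+1}=\bar e+e^\circ$ with $\bar e=\EQ_ne_{n+1}$. By \eqref{eq:fluct} and the bound on $r_n$,
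\[
\|\bar e\|_0\le KX_n,\qquad(\EQ_n\|e^\circ\|_0^4)^{1/4}\le K\delta^{1/2}(\|\bB e_n\|_1+X_n).
\]
By \eqref{eq:bayes} and the Cauchy--Schwarz inequality,
\begin{align*}
\E(\|e_{n+1}\|_0^2\,|\,\mathcal Y_{t_n})-\EQ_n\|e_{n+1}\|_0^2&=\EQ_n\big[\chi\big(2(\bar e,e^\circ)+\|e^\circ\|_0^2\big)\big]\\
&\le K\delta X_n(\|\bB e_n\|_1+X_n)+K\delta^{3/2}(\|\bB e_n\|_1^2+X_n^2).
\end{align*}
For $\delta\le1/K$ this is at most $\frac{\lambda\delta}2\|\bB e_n\|_1^2+K\delta X_n^2$. The first term is absorbed by \eqref{eq:estep}, so
\[
\E\|e_{n+1}\|_0^2\le(1+K\delta)\E\|e_n\|_0^2+K\delta\eta^2\E\|u_n\|_m^2 .
\]
By \eqref{eq:F1}, $\E\|u_n\|_m^2=\EQ(Z_{t_n}\|u_n\|_m^2)\le\EQ\|u_n\|_m^3\le Ke^{Kt_n}$. The discrete Gr\"onwall inequality and $\|z_n\|_0\le CX_n$ prove \eqref{eq:main3}.
\end{pf}

\begin{remark}
For $p=1$ and choice (E), estimate \eqref{eq:main3} is the joint rate $\delta+(\Delta x)^2+\varepsilon$ in root mean square under the physical measure, with a constant independent of the mesh. For unbounded coefficients and long times we shall use \eqref{eq:main1}, which contains no exponential of $\Lambda$ or $t_n$.
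\end{remark}

\section{Error estimates for unbounded coefficients}\label{sec:whole}

We now work on $\R^d$ under Assumption \ref{ass:poly}. The constants $c,C,\kappa$ may depend on the model and on $p$. They do not depend on $R,\delta,\Delta x,\varepsilon$ or time.

\subsection{Truncation error estimate}

Fix a smooth $4$-periodic function $\vartheta$ with $\vartheta(z)=z$ on $[-1,1]$. Fix also a smooth cutoff $0\le\phi\le1$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. Choose $R_0\ge2$ such that $\pi_0$ gives mass at least $1/2$ to $[-R_0,R_0]^d$. For $R\ge R_0$, the \emph{truncated model} on the periodic cell $[-2R,2R)^d$ has the data
\[
g^R(x)=g\big(R\vartheta(x_1/R),\dots,R\vartheta(x_d/R)\big)\quad(g=f,h,G,\rho),\qquad
\pi_0^R\propto\pi_0\prod_i\phi(x_i/R).
\]
After the change of variables $x\mapsto\pi x/(2R)$, it satisfies Assumption \ref{ass:torus} with $\Lambda=C_0R^{q_0}$, where $C_0,q_0$ do not depend on $R$. We apply Algorithm \ref{alg:main} to this model, transform $\hat\pi_n$ back to a density on the cell, and extend it by zero.

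From now on $\Delta x=4R/N$ is the mesh size in the original variables, and $\eta$ is defined with this value. The rescaled mesh size is smaller, since $R\ge2$. Prescribed values of $R$ are rounded up so that $N$ is an odd integer. The exponent $\gamma$ refers to the truncated model. For choice (S) we have $\gamma=1$ if $\rho=0$. We also have $\gamma=1$ if $\rho$ is diagonal and $\rho_{kk},h_k$ depend only on $x_k$, because truncation preserves this structure.

Let
\[
p_R(t)=\PP\Big(\sup_{s\le t}|x_s|_\infty\ge R\Big).
\]

\begin{theorem}\label{thm:whole}
Under Assumption \ref{ass:poly}, there are $C,\kappa>0$ such that, for all $R\ge R_0$, all $\delta,\Delta x,\varepsilon$ and all $n\ge0$,
\begin{align}\label{eq:whole}
\E\,\varrho(\pi_{t_n},\hat\pi_n)\le5p_R(t_n)+C(1+t_n)R^\kappa\big(\delta^\gamma+(\Delta x)^{2p}+\varepsilon\big).
\end{align}
Suppose in addition that $f,G,\rho$ grow at most linearly and that $x_0$ has moments of all orders. Then, for $T>0$, $0<\beta<1$ and $\eta\le1$, the choice $R=R_0\eta^{-\beta/\kappa}$ gives
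\begin{align}\label{eq:almost}
\max_{t_n\le T}\E\,\varrho(\pi_{t_n},\hat\pi_n)\le C_{T,\beta}\,\eta^{1-\beta}.
\end{align}
\end{theorem}
\begin{pf}
Let $t=t_n$. Let $P$ and $P^R$ be the laws of $(x_t,y|_{[0,t]})$ in the original and the truncated model, and let $\|\cdot\|$ be the total mass norm for signed measures. On $[-R,R]^d$ the coefficients agree and $\pi_0^R\ge\pi_0$. By uniqueness up to the exit time, both laws dominate the measure
\[
\PP\Big((x_t,y|_{[0,t]})\in\cdot\ ,\ \sup_{s\le t}|x_s|_\infty<R\Big).
\]
Hence $\|P-P^R\|\le2p_R(t)$.

Let $P_y,P^R_y$ be the marginal laws of the observation, and let $\pi^R_t$ be the filter of the truncated model. The identity
\[
P_y\otimes(\pi_t-\pi^R_t)=(P-P^R)+(P^R_y-P_y)\otimes\pi^R_t
\]
gives $\E\|\pi_t-\pi_t^R\|_{L^1}\le4p_R(t)$. The quantity $\varrho(\pi^R_t,\hat\pi_n)$ is a function of the observation with values in $[0,1]$. Its expectations under $P_y$ and $P_y^R$ therefore differ by at most $p_R(t)$. Under $P^R_y$ it is estimated by \eqref{eq:main1}, with $K\le CR^\kappa$. The triangle inequality proves \eqref{eq:whole}.

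Under linear growth, $\sup_{s\le T}|x_s|$ has moments of all orders. So $p_R(T)$ decays faster than any power of $R$, and \eqref{eq:almost} follows.
\end{pf}

\subsection{Time-uniform error estimate}

In this subsection Assumptions \ref{ass:poly} and \ref{ass:diss} both hold. We need two auxiliary results, which are proved in Appendices \ref{app:signal} and \ref{app:forget}. A subscript on $\PP$ or $\E$ indicates the initial point or law of the signal.

\begin{lemma}\label{lem:signal}
There are $\alpha_0,c>0$ such that, for $0<\alpha\le\alpha_0$ and every initial law,
\begin{align}\label{eq:gauss}
\E_xe^{\alpha|x_t|^2}\le C\exp(\alpha e^{-ct}|x|^2),\qquad
p_R(t)\le\big(\E e^{\alpha|x_0|^2}+Ct\big)e^{-\alpha R^2}.
\end{align}
For $t\ge2$, the density $\mu_t$ of $x_t$ satisfies
\begin{align}\label{eq:density}
\mu_t(z)\le C(1+|z|)^{q}\sup_{s\ge t}\PP(|x_s|\ge|z|-1).
\end{align}
The constants $C,q$ do not depend on the initial law.
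\end{lemma}

Let $\pi^x_t$ and $\pi^\nu_t$ denote the exact filters for the initial laws $\delta_x$ and $\nu$, regarded as functions of the observation path.

\begin{lemma}\label{lem:forget}
For every Gaussian density $\nu$ there are $C,c>0$ such that $\E_\nu\|\pi_t^{x_0}-\pi^\nu_t\|_{L^1}\le Ce^{-ct}$ for all $t>0$.
\end{lemma}

\noindent\textbf{Restarted scheme.} Fix $0<\alpha\le\alpha_0$ with $\E e^{\alpha|x_0|^2}<\infty$, and let $\nu(x)\propto e^{-\alpha|x|^2/2}$. This density has TT-rank one. Take $R_0,C_0,q_0$ large enough for both $\pi_0$ and $\nu$, and let $T_0\ge2$ be a multiple of $\delta$. We use the following runs of Algorithm \ref{alg:main}.
\begin{itemize}
\item Run $0$ starts at time $0$ from $\pi_0$ and supplies the output on $[0,2T_0)$.
\item Run $i\ge1$ starts at time $iT_0$ from $\nu$ and supplies the output on $[(i+1)T_0,(i+2)T_0)$.
\end{itemize}
At most two runs are active at any time, and they share the offline stage. Denote the output at $t_n$ by $\hat\pi^*_n$.

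\begin{theorem}\label{thm:uniform}
Under Assumptions \ref{ass:poly} and \ref{ass:diss}, there are $A,C,\kappa'>0$ with the following property. Let $\eta=\delta^\gamma+(\Delta x)^{2p}+\varepsilon\le1/e$. Choose $R=A\sqrt{\log(1/\eta)}$ and $T_0=A\log(1/\eta)$, rounded up to fit the grids. Then
\[
\sup_{n\ge0}\E\,\varrho(\pi_{t_n},\hat\pi^*_n)\le C\,\eta\,\log^{\kappa'}(1/\eta).
\]
\end{theorem}
\begin{pf}
By \eqref{eq:gauss}, $\sup_s\E e^{\alpha|x_s|^2}<\infty$. Markov's inequality and \eqref{eq:density} then give
\begin{align}\label{eq:dominate}
\mu_s\le C\nu\qquad\text{for all }s\ge2 .
\end{align}
Suppose that the output at $t=t_n$ comes from run $i\ge1$. Put $s=iT_0$ and $\tau=t-s\in[T_0,2T_0)$. Let $Y=(y_{s+r}-y_s)_{0\le r\le\tau}$, so that $\hat\pi_n^*$ is a function of $Y$.

By the Markov property, the conditional density of $x_t$ given $Y$ and the whole past of $(x,y)$ up to time $s$ is $\pi^{x_s}_\tau(Y)$. Hence $\pi_t=\E(\pi_\tau^{x_s}(Y)\,|\,\mathcal Y_t)$. Jensen's inequality and the triangle inequality give
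\[
\E\,\varrho(\pi_t,\hat\pi_n^*)\le\E\Big[\|\pi^{x_s}_\tau(Y)-\pi^\nu_\tau(Y)\|_{L^1}+\varrho\big(\pi^\nu_\tau(Y),\hat\pi^*_n\big)\Big].
\]
The integrand is a nonnegative function of $(x_s,Y)$. By \eqref{eq:dominate}, the law of this pair is at most $C$ times the law of $(x_0,y|_{[0,\tau]})$ under $\PP_\nu$. Apply Lemma \ref{lem:forget} to the first term. To the second, apply Theorem \ref{thm:whole} with initial density $\nu$, and \eqref{eq:gauss} with $\alpha/4$ in place of $\alpha$. We obtain
\[
\E\,\varrho(\pi_t,\hat\pi^*_n)\le Ce^{-cT_0}+C(1+T_0)\big(e^{-\alpha R^2/4}+R^\kappa\eta\big).
\]
For run $0$ the same bound follows directly from Theorem \ref{thm:whole} and \eqref{eq:gauss}. If $A$ is large, both exponentials are at most $\eta$. The theorem follows with $\kappa'=1+\kappa/2$.
\end{pf}

\section{Examples}\label{sec:examples}

The two test problems of \cite{myz} have unbounded observation functions, so they lie outside the convergence theory of that paper. We check that they satisfy our assumptions when $\pi_0$ is Gaussian. No numerical experiments are reported here.

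\subsection{Cubic sensor example}
Here $h_k(x)=x_k^3$, $G=I/\sqrt5$, $\rho=(\sqrt2/5)I$ and $f(x)=A_dx+\sin(1.5x)$. The matrix $A_d$ has $-0.8$ on the diagonal, $-0.1$ on the subdiagonal, and zeros elsewhere. Thus $x\cdot f(x)\le-0.7|x|^2+\sqrt d\,|x|$, and Assumptions \ref{ass:poly} and \ref{ass:diss} hold. Each $\cL_k$, $k\ge1$, acts only on $x_k$, so $\gamma=1$ for choice (S). By Theorem \ref{thm:uniform}, the restarted scheme has error $\delta+(\Delta x)^{2p}+\varepsilon$ up to a logarithmic factor, uniformly in time, using only sampled observations.

\subsection{Multi-mode example}
Here $f$ is a trigonometric polynomial, $G$ is a positive multiple of $I$, $\rho(x)$ is a multiple of $\operatorname{diag}(x)$, and $h_k(x)=0.2x_k^2+\cos(0.6x_k)$. Again $\gamma=1$ for choice (S). Assumption \ref{ass:diss} fails, but \eqref{eq:almost} applies. It gives the error $(\delta+(\Delta x)^{2p}+\varepsilon)^{1-\beta}$ on every finite horizon, for every $\beta\in(0,1)$.

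\subsection{A lower bound in the time step}\label{subsec:lower}
The following argument is of the type introduced by Clark and Cameron \cite{clark}. Take $d=1$, $f=-x$, $G=1$, $\rho=0$, $h=x$ and $\pi_0=N(0,\sigma)$ with variance $\sigma=\sqrt2-1$. Assumptions \ref{ass:poly} and \ref{ass:diss} hold. The Kalman--Bucy filter is $\pi_t=N(\hat x_t,\sigma)$, where $\hat x_t=\sigma\int_0^te^{-\sqrt2(t-s)}dy_s$.

Condition on the signal path and the samples $y_{t_j}$. Between grid points, $w$ is then a Brownian bridge. Hence $\hat x_{t_n}$ is conditionally Gaussian, and its variance is the squared $L^2$ distance from the kernel $\sigma e^{-\sqrt2(t_n-s)}$ to the step functions on the grid. For $t_n\ge1$ this is at least $c\delta^2$. Let $\hat x'$ be a conditionally independent copy of $\hat x_{t_n}$. Any estimator $\hat\pi$ based on the samples satisfies
\[
2\,\E\varrho(\pi_{t_n},\hat\pi)\ge\E\varrho\big(N(\hat x_{t_n},\sigma),N(\hat x',\sigma)\big)\ge c\,\E\min\{1,|\hat x_{t_n}-\hat x'|\}\ge c'\delta .
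\]
For $d=1$ the choices (E) and (S) coincide. So, for $\gamma=1$, the dependence on $\delta$ in Theorem \ref{thm:uniform} is optimal up to the logarithmic factor.

\section{Conclusions}

We have analyzed a TT Milstein scheme for the DMZ equation with correlated noise, including the errors from domain truncation, finite differences, time stepping, operator compression and rounding. For smooth elliptic models, the error bound for the normalized density is independent of the ratio of the step sizes, linear in time, and polynomial in the size of the coefficients. This allows polynomially growing sensors. Under Assumption \ref{ass:diss} and with restarts, it also gives the full order, up to logarithms, uniformly in time.

Three questions remain open here. We do not know whether the restarts can be omitted. We have not optimized the exponents $\kappa_0$ and $\kappa$ or tracked their dependence on $d$. A complexity bound would also require control of the TT-ranks of the iterates.

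\appendix

\section{Proof of Lemma \ref{lem:signal}}\label{app:signal}
\begin{pf}
Let $\mathcal A$ be the generator of the signal, and let $c$ be as in Assumption \ref{ass:diss}. Choose $\alpha_0$ with $2\alpha_0\sup|a|\le c$. For $0<\alpha\le\alpha_0$,
\[
\mathcal Ae^{\alpha|x|^2}=\alpha\big(2x\cdot f+\operatorname{tr}a+2\alpha\,x^\top ax\big)e^{\alpha|x|^2}\le\alpha(C-c|x|^2)e^{\alpha|x|^2}.
\]
The right-hand side is bounded above. Dynkin's formula at the exit time from the box gives the second bound in \eqref{eq:gauss}.

Next put $\alpha_s=\alpha e^{-c(t-s)}$ for $s\le t$. The same inequality gives $(\partial_s+\mathcal A)e^{\alpha_s|x|^2}\le C\alpha_se^{\alpha_s|x|^2}$. Hence $\exp(\alpha_s|x_s|^2-C\int_0^s\alpha_rdr)$ is a supermartingale. Since $\int_0^t\alpha_rdr\le\alpha/c$, the first bound follows.

By interior regularity, $\mu$ is a smooth nonnegative solution of
\[
\partial_t\mu=\tfrac12\operatorname{div}(a\nabla\mu)-b\cdot\nabla\mu-(\operatorname{div}b)\mu\qquad(t>0).
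\]
The matrix $a$ is bounded and uniformly elliptic, and $|b|+|\operatorname{div}b|\le C(1+|x|)^{q_1}$ for some $q_1$. Let $r=\frac12(1+|z|)^{-q_1}$. After parabolic rescaling of the cylinder $\{|x-z|<2r,\ |s-t|<4r^2\}$ to unit size, all coefficients are bounded independently of $z$. The parabolic Harnack inequality \cite{aronson} gives $\mu_t(z)\le C\mu_{t+r^2}(z')$ for $|z'-z|<r$. Averaging over $z'$ proves \eqref{eq:density} with $q=dq_1$.
\end{pf}

\section{Proof of Lemma \ref{lem:forget}}\label{app:forget}

Step (III) below is the two-copy argument of \cite{kleptsyna,douc}. Steps (I) and (II) supply the minorization that it needs in our setting.

\medskip
\begin{pf}
(I) \emph{For every $x$ and $t>0$, the law of $(y|_{[0,t]},x_t)$ under $\PP_x$ is equivalent to the product of Wiener measure and Lebesgue measure.}

Compare \eqref{eq:model} with the system $dx=G(x)dv+\rho(x)\circ dy$, in which $v$ and $y$ are independent Brownian motions. In both systems, $(x,y)$ is a nonexplosive diffusion with smooth coefficients and the same nondegenerate diffusion matrix. By Girsanov's theorem, the two path laws are equivalent up to the exit time from any ball. Since neither process explodes, they are equivalent on $[0,t]$. It thus suffices to treat the second system.

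Let $\psi_s$ be the stochastic flow of smooth diffeomorphisms generated by $d\psi=\rho(\psi)\circ dy$; see \cite{kunita}. By the It\^o--Wentzell formula, $x_s=\psi_s(\xi_s)$, where
\[
d\xi=\Sigma_s(\xi)\,dv-\tfrac12(\nabla\psi_s)^{-1}\big(\nabla^2\psi_s:\Sigma_s\Sigma_s^\top\big)(\xi)\,ds,\qquad\Sigma_s=(\nabla\psi_s)^{-1}G(\psi_s).
\]
Given $y$, the process $\xi$ is a nonexplosive, locally uniformly elliptic diffusion. Its coefficients are continuous in time and smooth in space. When it is killed on leaving a ball around $x$, its density at time $t$ is the Dirichlet Green function, which is strictly positive in the ball \cite{aronson}. Letting the ball increase shows that the conditional law of $\xi_t$ is equivalent to Lebesgue measure. The same then holds for $x_t=\psi_t(\xi_t)$.

\medskip
\noindent(II) \emph{Good blocks.} Choose $n\ge0$ with $0<t-2n\le2$. Put $X_j=x_{2j}$ for $0\le j\le n$, and $X_{n+1}=x_t$. Let $Y_j$ be the path of observation increments on the $j$th of these $n+1$ time blocks.

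By (I), the density $q_1(x,\omega,z)$ of $(y|_{[0,1]},x_1)$ under $\PP_x$ has a jointly measurable version with values in $(0,\infty)$. For a path $\omega$ of length two, with halves $\omega',\omega''$, the corresponding density is
\[
q(x,\omega,z)=\int q_1(x,\omega',\bar x)\,q_1(\bar x,\omega'',z)\,d\bar x .
\]
For $M\ge1$, call $(x,\omega,z)$ \emph{good} if $q(x,\omega,z)\le M$ and both sets
\[
\{\bar x\in[0,1]^d:q_1(x,\omega',\bar x)\ge1/M\},\qquad\{\bar x\in[0,1]^d:q_1(\bar x,\omega'',z)\ge1/M\}
\]
have measure at least $2/3$. Two such sets overlap in measure at least $1/3$. So if $(x,\omega,z)$ and $(x',\omega,z')$ are both good, then
\begin{align}\label{eq:cross}
q(x,\omega,z')\,q(x',\omega,z)\ge\frac1{9M^4}\ge\frac1{9M^6}\,q(x,\omega,z)\,q(x',\omega,z').
\end{align}
Call block $j\le n$ good if $(X_{j-1},Y_j,X_j)$ is good, and bad otherwise. We claim that, for a suitable $M$,
\begin{align}\label{eq:bad}
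\PP_\nu(\text{more than $n/4+1$ of the blocks $1,\dots,n$ are bad})\le Ce^{-cn}.
\end{align}

Take $\alpha'\le\alpha_0$ with $\E_\nu e^{\alpha'|x_0|^2}<\infty$. The first bound in \eqref{eq:gauss} and backward induction give
\[
\E_\nu\exp\Big(\alpha'(1-e^{-2c})\sum_{j<n}|X_j|^2\Big)\le C^{n+1}.
\]
Hence there is $r$ such that, outside an event of probability $Ce^{-n}$, we have $|X_j|>r$ for at most $n/12$ indices $j<n$.

Let $g_M(x)$ be the $\PP_x$-probability that the first block is bad. Since $q_1>0$ and $q<\infty$ almost surely, $g_M(x)\downarrow0$ as $M\to\infty$. So the set $A_M=\{|x|\le r:g_M(x)>1/24\}$ has Lebesgue measure tending to zero. By \eqref{eq:density}, we can fix $M$ with $\sup_x\PP_x(x_2\in A_M)\le1/24$. For $j\ge1$, each of the events
\[
\{X_j\in A_M\},\qquad\{\text{block $j$ is bad},\ |X_{j-1}|\le r,\ X_{j-1}\notin A_M\}
\]
has conditional probability at most $1/24$ given the past up to time $2(j-1)$. By the Azuma--Hoeffding inequality, each occurs for at most $n/12$ indices $j\le n$, outside an event of probability $Ce^{-cn}$. Adding the three counts, and one more for the possibility $X_0\in A_M$, proves \eqref{eq:bad}.

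\medskip
\noindent(III) \emph{Two copies.} Let $(X_j')$ be a copy of $(X_j)$ that is conditionally independent of it given $\mathcal Y_t$. The conditional density of the pair is proportional to
\[
\nu(z_0)\nu(z_0')\prod_{j=1}^{n+1}Q_j,\qquad Q_j=q(z_{j-1},Y_j,z_j)\,q(z'_{j-1},Y_j,z_j'),
\]
where for $j=n+1$ we use the density for the length of the last block. For $j\le n$ put
\[
Q_j^{\rm s}=\min\big\{Q_j,\ q(z_{j-1},Y_j,z_j')\,q(z'_{j-1},Y_j,z_j)\big\},\qquad Q_j^{\rm r}=Q_j-Q^{\rm s}_j .
\]
Then
\[
\prod_{j=1}^{n+1}Q_j=Q_{n+1}\prod_{j=1}^nQ_j^{\rm r}+\sum_{i=1}^n\Big(\prod_{j<i}Q_j^{\rm r}\Big)Q_i^{\rm s}\prod_{j>i}Q_j .
\]
The $i$th summand is invariant under exchanging $z_j$ and $z_j'$ for all $j\ge i$. Let $F(x,z)$ be the sign of $\pi^x_t(z)-\pi^\nu_t(z)$. This exchange reverses the sign of $F(z_0,z_{n+1})-F(z_0,z'_{n+1})$, so the $i$th summand contributes nothing to its integral. Therefore
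\[
\E_\nu\|\pi^{x_0}_t-\pi_t^\nu\|_{L^1}=\E_\nu\big[F(X_0,X_{n+1})-F(X_0,X'_{n+1})\big]\le2\,\E_\nu\prod_{j=1}^n\frac{Q^{\rm r}_j}{Q_j}.
\]
Every factor is at most one. By \eqref{eq:cross}, it is at most $1-1/(9M^6)$ when block $j$ is good for both copies. Each copy, taken together with the observation, has the original law. By \eqref{eq:bad}, at least $n/2-2$ blocks are good for both copies, outside an event of probability $2Ce^{-cn}$. Since $n\ge t/2-1$, the lemma follows.
\end{pf}

\end{document}
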